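# A Lower Bound for Sketching Edit Distance with Error Correcting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sketches from which the edit operations between two close strings can be restored, without access to either string. For Hamming distance at most $k$, sketches of $O(k\log n)$ bits restore all mismatches, and Lipsky and Porat asked for the same under edit distance. We show that this is impossible, even with $k\cdot\mathrm{polylog}(n)$ bits. For all large $k$ and all $n\ge k^2$, a sketch that restores the edits between binary strings of length $n$ at edit distance at most $k$ needs
$$k\cdot 2^{\Omega((\log\log k)^2)}$$
bits. The bound allows shared randomness, error probability $1/3$, arbitrary sketching functions and unlimited time. It holds even if the restored script may use $4k/3$ edits.

## 1 Introduction

Two parties hold similar strings $x$ and $y$ of length $n$. Each computes a short sketch, and a referee who sees only the sketches has to report how the strings differ. If the Hamming distance is at most $k$, Lipsky and Porat [17] restore all mismatches from sketches of $O(k\log n)$ bits. They left open whether edit distance has such a sketch. Two versions of this question should be distinguished:

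- *Document exchange*: the decoder holds $y$ and a sketch of $x$.
- *Sketching*: the decoder holds only the two sketches.

For document exchange, $O(k\log(n/k))$ bits suffice [19], and with randomization the decoding takes polynomial time [11]. For sketching, Belazzougui and Zhang [5] gave the first bound polynomial in $k$ and $\log n$, namely $\tilde O(k^8)$, where $\tilde O$ hides powers of $\log n$. This was improved to $\tilde O(k^3)$ in [12] and to $\tilde O(k^2)$ in [14, 6]. Koucký and Saks [15] reached $k\cdot2^{O(\sqrt{\log n\log\log n})}$. All these sketches restore an optimal edit script.

The last factor comes from the embedding of edit distance into $\ell_1$ of Ostrovsky and Rabani [20], whose distortion is optimal up to the constant in the exponent [18]. This limits one method, but says nothing about other sketches. To our knowledge, the best previous lower bound for general sketches is the counting bound $\Omega(k\log(n/k))$, which also holds for document exchange. Stronger bounds are known for linear sketches [1], and [2] treats the different task of approximating the distance.

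We show that the size $\tilde O(k)$ cannot be reached. An *edit script* is a list of insertions, deletions and substitutions, with their positions and the symbols they write. An *$(n,k)$-sketch of size $S$* consists of a map $\mathrm{sk}:\{0,1\}^n\to\{0,1\}^S$ and a decoder, both depending on shared random coins. Whenever $\mathrm{ED}(x,y)\le k$, the decoder applied to $\mathrm{sk}(x),\mathrm{sk}(y)$ must output, with probability at least $2/3$, a script of at most $4k/3$ edits that turns $x$ into $y$. Nothing is required when $\mathrm{ED}(x,y)>k$. If the parties use different maps, we concatenate them and lose a factor of 2.

**Theorem 1.1** *There is a constant $c>0$ such that for all sufficiently large $k$ and all $n\ge k^2$, every $(n,k)$-sketch has size at least $k\cdot2^{c(\log\log k)^2}$.*

For $n=k^2$ this exceeds $k\log^C n$ for every constant $C$. So the question of [17] has a negative answer in the sketching model. In this range, sketching edits costs more than document exchange, and more than sketching mismatches, by a super-polylogarithmic factor. The theorem uses the script, and does not apply to sketches that report only the distance.

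**The idea.** Both strings contain the same random payloads, each of $\Theta(k)$ bits. For certain close pairs, every short script reveals one payload. The sketches of a cluster of close strings are therefore dependent. We transfer this dependence to a widely spread cluster, using fewer sketches than would be needed to learn its payloads. We can then condition on these sketches and find new dependence inside the cluster. Repeating this recursively accumulates more information than one sketch can hold.

The transfer doubles distances at each step, while the number of sketches grows by a factor of only $1.86$. Section 2 proves this inequality. Section 3 constructs a space in which many such steps can be made. Section 4 encodes the space by strings, and Section 5 carries out the recursion.

**Borrowed ideas.** The configuration of Section 2 is modeled on Enflo's generalized roundness argument [10], and the random process used there is a form of priority sampling [9]. The folding step of Section 3 is the inner product argument of Bootle et al. [7]. Interactive proofs were encoded as string problems in [8], and cheap shifts underlie the nonembeddability results [13, 16, 2, 18]. Data shared by both parties but unknown to the referee appears in [3]. Conditioning on samples to remove dependence is familiar from correlation rounding [4]. We use no theorem of these papers.

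Logarithms are in base 2, and $[N]=\{1,\dots,N\}$.

## 2 Transferring Dependence Between Clusters

Let $G$ be a finite abelian group. We consider real functions $h$ on finite multisets whose members are elements of $G$, and possibly some extra symbols. Commas denote multiset union, and $h(T\mid S)=h(S,T)-h(S)$. We call $h$ a *profile* on $G$ if:

1. $h(\emptyset)=0$ and $h$ is nondecreasing.
2. $h(T\mid S)$ does not increase when members are added to $S$.
3. $h$ is unchanged when the same $z\in G$ is added to all the group elements of the multiset.

The example to keep in mind is the joint entropy of sketches. Every single group element has the same value $h(0)$.

Let $\mu$ be a distribution on $G$, and let $z_1,z_2,\dots$ be independent samples from it. Define
$$\mathrm{red}_h(\mu,t)=h(0)-\tfrac1t\,\mathbb E\,h(z_1,\dots,z_t),\qquad \mathrm{gain}_h(\mu,t)=h(0)-\mathbb E\,h(z_{t+1}\mid z_1,\dots,z_t).$$
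A subgroup in place of $\mu$ means its uniform distribution. The function $t\mapsto\mathbb E\,h(z_1,\dots,z_t)$ is concave and nondecreasing. Hence both quantities lie in $[0,h(0)]$, both are nondecreasing in $t$, and
$$\mathrm{red}_h(\mu,t)\le\mathrm{gain}_h(\mu,t)\le2\,\mathrm{red}_h(\mu,2t).\tag{1}$$

Let $h_\mu(S)$ be the expected value of $h$ after an independent sample of $\mu$ is added to each group element of $S$. Then $h_\mu$ is a profile and $h_\mu(0)=h(0)$. Also $\mathrm{red}_{h_\mu}(\nu,t)=\mathrm{red}_{h_\nu}(\mu,t)$ for any distribution $\nu$.

**Transversals:** Given tuples $\sigma,\beta\in G^N$, a *transversal* of $(\sigma,\beta)$ is the random tuple
$$\tau_g=\beta_g+\sigma_{i_g}\qquad(g\in[N]),$$
where the indices $i_g$ are independent and uniform in $[N]$. Thus $\tau$ takes one point from each of $N$ translates of $\sigma$. Let $f_\sigma(t)$ be the expected value of $h$ on $\min(t,N)$ entries of $\sigma$, drawn without replacement.

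Put $q=1/20$ and $\lambda=\Gamma(1-q)=1.03145\ldots$. We use the numerical facts $\lambda^{1/q}<1.86$ and $\lambda^{1/(1+q)}>41/40$.

**Lemma 2.1** *For every $t\ge1$ there is a random positive integer $T_t$ with*
$$\mathbb E\,T_t=t,\qquad \mathbb E\,(T_t+40)^{1+q}\le\lambda\,(t+40)^{1+q},$$
*such that the following holds. For every profile, every $N\ge t$ and all $\sigma,\beta\in G^N$, the transversal satisfies $\mathbb E f_\tau(t)\ge\mathbb E f_\sigma(T_t)$.*

**Proof.** Take $T_1=1$, and assume $t\ge2$. Condition on the $t$ entries drawn from $\tau$, say entries $1,\dots,t$. Put each translate $\beta_g+\sigma$ in an independent uniformly random order. Let $F(u_1,\dots,u_t)$ be the expected value of $h$ on the union, over $g$, of the first $\min(u_g,N)$ points of translate $g$.

Then $F(1,\dots,1)=\mathbb E\,h(\tau_1,\dots,\tau_t)$. If only $u_g$ is nonzero, then $F=f_\sigma(u_g)$ by translation invariance. The function $F$ is bounded. By properties 1 and 2 and the symmetry of the random orders, it is concave in each coordinate.

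Start from $(1,\dots,1)$ and take independent uniform $\xi_1,\dots,\xi_t\in(0,1)$. In phase $u=1,2,\dots$, visit the nonzero coordinates in turn. Raise coordinate $g$ from $u$ to $u+1$ if $\xi_g\le1/(u+1)$, and otherwise set it to $0$. Stop as soon as one nonzero coordinate remains, and let $T_t$ be its value.

Given the past, a coordinate is raised with probability $u/(u+1)$. So each step preserves its mean and, by concavity, does not increase the mean of $F$.

Let $\xi$ be the second smallest of the $\xi_g$. Phase $u$ is entered only if $u\le1/\xi$. Hence the process stops almost surely, and no coordinate ever exceeds $1/\xi+1$. It follows that $F(1,\dots,1)\ge\mathbb E f_\sigma(T_t)$.

The density of $\xi$ is $t(t-1)v(1-v)^{t-2}$ for $v\in(0,1)$. Therefore
$$\mathbb E\,\xi^{-(1+q)}=\Gamma(1-q)\,\frac{t\,\Gamma(t)}{\Gamma(t-q)}\le\lambda\,t^{1+q},$$
since log-convexity of $\Gamma$ gives $\Gamma(t)\le(t-q)^q\,\Gamma(t-q)$. In particular $1/\xi$ is integrable, and dominated convergence for the sum of the coordinates gives $\mathbb E\,T_t=t$. Finally, by Minkowski's inequality,
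$$\|T_t+40\|_{1+q}\le\lambda^{1/(1+q)}\,t+41\le\lambda^{1/(1+q)}(t+40).\qquad\square$$

A *chain* is a random sequence of tuples $\sigma^0,\dots,\sigma^L$ in which $\sigma^{j+1}$ is a transversal of $(\sigma^j,\beta^j)$, drawn with fresh indices. The tuple $\beta^j$ may depend on everything drawn earlier.

**Theorem 2.2** *Let $h$ be a profile on $G$ with $h(0)\le s$, and let $G'$ be a subgroup. Let $\sigma^0,\dots,\sigma^L$ be a chain in $G^N$ with $\sigma^0$ uniform in $(G')^N$. Let $\mu$ be a distribution on $G'$, and let $1\le t,t'\le N$. Then $\sigma^L$ has an outcome for which the distribution $\nu$ of a random entry satisfies*
$$\mathrm{red}_h(G',t')\ \ge\ \mathrm{red}_{h_\nu}(\mu,t)-50s\Big(\frac{1.86^L\,t}{t'}\Big)^{q}-\frac{st^2}{N}.$$

**Proof.** Define $f$ using the profile $h_\mu$, and put $\alpha=h(0)-\mathrm{red}_h(G',t')\in[0,s]$. We claim that for all $j\le L$ and $u\ge1$,
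$$\mathbb E f_{\sigma^j}(u)\ \ge\ \alpha u-\lambda^j\,s\,(t')^{-q}(u+40)^{1+q}.\tag{2}$$
For $u>t'$ the right side is not positive, so let $u\le t'$. Adding a sample of $\mu$ to a uniform element of $G'$ leaves it uniform. Hence
$$\mathbb E f_{\sigma^0}(u)=u\big(h(0)-\mathrm{red}_h(G',u)\big)\ge\alpha u,$$
which is (2) for $j=0$. Lemma 2.1 gives $\mathbb E f_{\sigma^{j+1}}(u)\ge\mathbb E f_{\sigma^j}(T_u)$. Its two moment bounds then take (2) from $j$ to $j+1$.

Fix an outcome of $\sigma^L$ for which $f_{\sigma^L}(t)$ is at least its mean. Among $t$ independent indices in $[N]$ there is a repetition with probability at most $t^2/N$, and $f_{\sigma^L}(t)\le st$. So the expected value of $h_\mu$ on $t$ independent samples of $\nu$ is at least $f_{\sigma^L}(t)-st^3/N$.

Now apply (2) with $j=L$ and $u=t$, use $(t+40)^{1+q}\le50t^{1+q}$, and divide by $t$. This bounds $\mathrm{red}_{h_\mu}(\nu,t)=\mathrm{red}_{h_\nu}(\mu,t)$ as required. $\square$

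## 3 A Space in Which Clusters Contract

We now build a space in which every tuple starts a chain whose diameter nearly halves at each step. Let $H$ be a large integer, and put
$$N=2^H,\qquad M=50H,\qquad\theta=10/19=1/1.9.$$
Let $\mathbb F=\mathbb F_p$ for a prime $p\in[H^4,2H^4]$. Distances are defined by a game of $H$ levels between Merlin, who announces field elements, and Arthur, who makes public random choices.

**The input:** An input consists of an initial vector $c\in\mathbb F^M$ and a collection of *registers* in $\mathbb F^N$. There is one register for each level $j\in[H]$, each sequence $\omega$ of Arthur's choices in the levels before $j$, and each $i\in[M]$.

The inputs form a vector space $A$. Let $A_j$ be the subspace in which all registers of levels after $j$ are zero, so that $A_0\subset A_1\subset\dots\subset A_H=A$. Let $e\in A_0$ be the input with $c=(1,\dots,1)$.

**A level of the game:** The level starts with a current vector $c\in\mathbb F^M$. It reads the registers $y_1,\dots,y_M$ that belong to this level and to Arthur's past choices. Then:

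1. *Fold.* Repeat $H$ times. Merlin announces $u_i,v_i\in\mathbb F$ for every $i$, and Arthur picks a uniform $\alpha\in\mathbb F\setminus\{0\}$. Writing $y_i=(y_i',y_i'')$ for the two halves of $y_i$, set
$$y_i\leftarrow y_i'+\alpha y_i'',\qquad c_i\leftarrow c_i+\alpha u_i+\alpha^{-1}v_i.$$
2. *Split.* Now each $y_i$ is a single field element. Merlin announces $z_{i,\zeta}$ for all $i$ and all $\zeta\in\mathbb F\setminus\{0,1\}$. The values $z_{i,0},z_{i,1}$ are determined by
$$\sum_{\zeta\in\mathbb F}z_{i,\zeta}=y_i,\qquad\sum_{\zeta\in\mathbb F}\zeta\,z_{i,\zeta}=c_i.$$
3. *Mix.* Arthur draws an $M\times pM$ matrix $Z$ with independent entries. An entry is uniform in $\mathbb F$ with probability $\theta/M$, and zero otherwise. The new current vector is $c=Zz$.

We regard $Z$ as one uniform choice among $(19Mp)^{pM^2}$ options, some of which give the same matrix. The *output* is $c$ after level $H$. A strategy specifies each announcement as a function of Arthur's earlier choices. Define
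$$\|a\|=\min_{\text{strategies}}\Pr[\text{the output on input }a\text{ is nonzero}].$$
Once Arthur's choices are fixed, the output is linear in the input and the announcements together. Adding and negating strategies gives $\|a+b\|\le\|a\|+\|b\|$ and $\|-a\|=\|a\|$.

**Claim 3.1** *For every nonzero $\gamma\in\mathbb F$, $\|\gamma e\|\ge1-O(1/H)$.*

**Proof.** All registers are zero, so $y_i=0$ throughout. Suppose that a level starts with at least $H$ nonzero values $c_i$, and fix $H$ of them.

A folding step makes a nonzero $c_i$ zero only if $\alpha$ is a root of the nonzero polynomial $u_i\alpha^2+c_i\alpha+v_i$. So all $H$ values survive the folding, except with probability $2H^2/(p-1)$. For a surviving $i$, the $z_{i,\zeta}$ sum to zero and are not all zero, so at least two of them are nonzero. Thus $z$ has at least $2H$ nonzero entries.

Given $z$, the entries of $Zz$ are independent. Each is nonzero with probability at least
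$$(1-1/p)\big(1-\exp(-2H\theta/M)\big)\ge0.0208$$
for large $H$. The expected number of nonzero entries is at least $1.04H$. By the Chernoff bound there are at least $H$ of them, except with probability $2^{-\Omega(H)}$. A union bound over the $H$ levels completes the proof. $\square$

**Theorem 3.2** *Let $j_0+L\le H$ and $\sigma^0\in(A_{j_0})^N$. There is a rule for choosing $\beta^j\in(A_{j_0+j+1})^N$ such that, in every outcome of the resulting chain, any two entries $a,b$ of $\sigma^L$ satisfy $\|a-b\|\le M\theta^L$.*

**Proof.** The entries of $\sigma^j$ will lie in $A_{j_0+j}$. We maintain for each entry a strategy for the first $j_0+j$ levels. We also maintain a set $E(\omega)\subseteq[M]$ for each sequence $\omega$ of Arthur's choices in these levels, such that:

- for $i\notin E(\omega)$, the value $c_i$ reached on $\omega$ is the same for all $N$ entries;
- $\mathbb E_\omega|E(\omega)|\le M\theta^j$.

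For $j=0$, take arbitrary strategies and $E(\omega)=[M]$.

Define $\beta^j_g$ as follows. Its register of level $j_0+j+1$ indexed by $(\omega,i)$ is the $g$-th unit vector if $i\in E(\omega)$. All its other coordinates are zero. Fix any indices $i_1,\dots,i_N$, and let $\tau_g=\beta^j_g+\sigma^j_{i_g}$.

In the first $j_0+j$ levels, play $\tau_g$ with the strategy of $\sigma^j_{i_g}$. The registers of $\beta^j_g$ are not read in these levels, so the two inputs reach the same current vector. Fix $\omega$ and $i$, and consider the next level.

If $i\notin E(\omega)$, all the $\tau_g$ have $y_i=0$ and the same $c_i$. Merlin announces zeros, and they all obtain the same values $z_{i,\zeta}$.

If $i\in E(\omega)$, let $\chi\in\mathbb F^N$ list the values of $c_i$ for $\tau_1,\dots,\tau_N$. For $\tau_g$ the register $y_i$ is the $g$-th unit vector. So all $N$ inputs satisfy $c_i=\langle\chi,y_i\rangle$ with the same $\chi$. Write $\chi=(\chi',\chi'')$, and let Merlin announce
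$$u_i=\langle\chi',y_i''\rangle,\qquad v_i=\langle\chi'',y_i'\rangle.$$
After the folding step, the same relation holds with $\chi'+\alpha^{-1}\chi''$ in place of $\chi$. Continuing in this way we reach $c_i=\zeta_iy_i$, where $\zeta_i\in\mathbb F$ does not depend on $g$. Merlin now splits so that $z_{i,\zeta_i}=y_i$ and $z_{i,\zeta}=0$ for every other $\zeta$.

Thus the $N$ vectors $z$ agree outside the $|E(\omega)|$ positions $(i,\zeta_i)$. Let the new set consist of the rows of $Z$ that have a nonzero entry in one of these columns. Its expected size is at most $\theta|E(\omega)|$, so both properties are maintained.

Finally, play $a-b$ with the difference of the two strategies. If $E(\omega)$ is empty, then $c=0$ after level $j_0+L$. All later registers are zero, so announcing zeros gives the output zero. Hence $\|a-b\|\le\Pr[E(\omega)\ne\emptyset]\le M\theta^L$. $\square$

## 4 Encoding the Space by Binary Strings

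### 4.1 Words over a large alphabet

Count each announced field element, and each choice of Arthur, as one *move*. The order of the moves is fixed. For large $H$ there are at most $H^7$ moves, each with at most $2^{H^7}$ options. Put $Q=2^{2H^7}$ and $\varepsilon=2^{-H^7}$.

**The encoding:** For an input $a$ and a partial play $\psi$, define a word $W(a,\psi)$. If $\psi$ is complete, the word is one letter, consisting of all of Arthur's choices and the output. Otherwise, if the next move has options $o_1,\dots,o_r$, let
$$W(a,\psi)=\big(W(a,\psi o_1)\cdots W(a,\psi o_r)\big)^Q.$$
We call these $rQ$ factors the *children*. Merlin's options are listed in the order $0,1,\dots,p-1$.

Let $W(a)$ be the word of the empty play. All these words have the same length $n_0$, and $Q\le n_0\le2^{3H^{14}}$. Their alphabet $\Sigma$ satisfies $\log|\Sigma|=O(H^{14})$. We write LCS for the length of a longest common subsequence.

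**Lemma 4.1** *For all $a,b\in A$,*
$$\mathrm{ED}(W(a),W(b))\le(\|a-b\|+\varepsilon)\,n_0,\qquad\mathrm{LCS}(W(a),W(b))\le(1-\|a-b\|+\varepsilon)\,n_0.$$

**Proof.** Let $\psi,\psi'$ be partial plays with the same choices of Arthur and with $d$ moves remaining. Subtracting their announcements gives a partial play on input $a-b$. Let $\kappa(\psi,\psi')$ be the largest probability with which Merlin can continue this play to the output zero. Then:

- For complete plays, $\kappa$ indicates whether the two letters are equal.
- At a move of Arthur, $\kappa$ is the average of $\kappa(\psi o,\psi'o)$.
- At a move of Merlin, $\kappa$ is the maximum of $\kappa(\psi o,\psi'o')$, and the latter depends only on $o-o'$.

Let $n_d$ be the common length of $W(a,\psi)$ and $W(b,\psi')$. We prove by induction on $d$ that their edit distance is at most $(1-\kappa+2d/Q)n_d$, and that all substrings $I$ of the first and $I'$ of the second satisfy
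$$\mathrm{LCS}(I,I')\le\kappa\,\frac{|I|+|I'|}2+\frac{2^d-1}Q\,n_d.\tag{3}$$
The lemma is the case of the empty play, where $\kappa=1-\|a-b\|$. Both statements are clear for $d=0$.

For the edit distance at a move of Arthur, align the children in order. At a move of Merlin, shift one word by the best difference $o-o'\in\{0,\dots,p-1\}$, counted in children, and then align them in order. The shift costs at most $2pn_{d-1}=2n_d/Q$.

For (3), cut a common subsequence into maximal runs that stay within one pair of children. There are at most $2rQ$ runs, and they span disjoint intervals of $I$ and of $I'$. Apply the induction hypothesis to each run. The additive terms sum to at most $2(2^{d-1}-1)n_d/Q$.

At a move of Merlin, every pair of children has value at most $\kappa$, and (3) follows. At a move of Arthur, children of different options have no letter in common. The children of any one option cover at most $|I|/r+n_{d-1}$ positions of $I$, and similarly for $I'$. So the main terms sum to at most $\kappa(|I|+|I'|)/2+rn_{d-1}$. Since $rn_{d-1}=n_d/Q$, (3) follows again. $\square$

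### 4.2 Binary strings with payloads

**Claim 4.2** *If $B$ is large and $B\ge10\log|\Sigma|$, there is a code $C:\Sigma\to\{0,1\}^B$ with the following property. Whenever $\gamma\notin\{\gamma_1,\gamma_2,\gamma_3\}$, the word $C(\gamma)$ is at edit distance more than $B/100$ from every substring of $C(\gamma_1)C(\gamma_2)C(\gamma_3)$.*

**Proof.** Choose the codewords independently and uniformly. The number of $B$-bit words within distance $B/100$ of a fixed string is at most $\sum_{j\le B/100}\binom{2B}j4^j\le2^{B/8}$. So the failure probability is at most $|\Sigma|^4(3B)^22^{-7B/8}<1$. $\square$

Let $X(a)$ be $W(a)$ encoded letter by letter with $C$. Its length is $\ell=n_0B$. Put $K=\lfloor\ell/100\rfloor$ and $D=1000$.

**The strings:** Let $m\le2^H$ and $n\ge m(2D\ell+K)$. Take $z=(a_1,\dots,a_m)\in A^m$ and *payloads* $P=(P_1,\dots,P_m)$ with $P_i\in\{0,1\}^K$. Block $i$ is
$$X(a_i)\,X(a_i+e)\cdots X(a_i+(D-1)e)\ \ P_i\ \ X(a_i+De)\cdots X(a_i+(2D-1)e).$$
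Let $x(z,P)$ be the concatenation of the $m$ blocks, padded with zeros to length $n$. Write $\|z\|=\sum_i\|a_i\|$. Let $e_i\in A^m$ have $e$ in coordinate $i$ and zero elsewhere.

**Theorem 4.3** *Let $H$ be large and $\|z'-z-e_i\|\le10^{-6}$. Put $x=x(z,P)$ and $y=x(z',P)$. Then $\mathrm{ED}(x,y)\le2.1\ell$. Moreover, $P_i$ can be computed from $z$, $z'$, $i$ and any script of at most $3\ell$ edits that turns $x$ into $y$.*

**Proof.** Write $z'=(a_1',\dots,a_m')$. Outside block $i$, align corresponding words and payloads. In block $i$, delete the first word and the payload of $x$, and insert the payload and the last word of $y$. Align $X(a_i+(j+1)e)$ with $X(a_i'+je)$ for $0\le j\le2D-2$. By Lemma 4.1 the total cost is at most
$$2\ell+2K+2D(10^{-6}+m\varepsilon)\ell\le2.1\ell.$$

A script determines an alignment of no greater cost, in which every symbol of $y$ is either written by the script or matched to an untouched symbol of $x$. All of $x$ outside the payloads is determined by $z$. So it suffices to show that no symbol of $P_i$ in $y$ is matched to a payload symbol of $x$.

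Suppose that there is such a match. The *offset* of the alignment at a given point is the difference between the lengths of the two prefixes read so far. It is zero at both ends, and each edit changes it by at most one. Different payloads are at least $2D\ell$ apart, so the match is between the two copies of $P_i$. Its offset has absolute value at most $K$.

Cut the alignment at this match. One of the two parts costs at most $1.5\ell$. Throughout this part, the offset has absolute value at most $(1.5\ell+K)/2\le0.76\ell$.

This part covers the $D$ words on one side of $P_i$ in block $i$ of $x$. Let $X(a_i+je)$ be any of them except the last. By the offset bound, its final $\lfloor n_0/5\rfloor$ codewords are aligned with disjoint substrings of
$$X(a_i'+je)\,X(a_i'+(j+1)e).$$
The inputs of these two words differ from $a_i+je$ by $e$ and by $2e$, up to an error of norm $10^{-6}$. Claim 3.1 and Lemma 4.1 therefore give
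$$\mathrm{LCS}\big(W(a_i+je),\ W(a_i'+je)\,W(a_i'+(j+1)e)\big)\le n_0/1000.\tag{4}$$

Call one of the final codewords *cheap* if it is aligned at cost at most $B/100$. Its image has length between $0.99B$ and $1.01B$, so it meets at most three codewords of $y$. By Claim 4.2, one of these encodes the same letter. Assign the cheap codeword to it.

This assignment is monotone. Each codeword of $y$ is used at most three times, because the images are disjoint. By (4) there are at most $3n_0/1000$ cheap codewords. The other final codewords cost at least $0.19n_0\cdot B/100=0.0019\ell$ in total. Over the $D-1$ words, the cost exceeds $1.5\ell$. This is a contradiction. $\square$

## 5 The Lower Bound

**The parameters:** Let $R$ be a large integer. For $0\le r\le R$ put
$$L_r=200^rR^3,\qquad t_r=\lceil1.87^{L_r}\rceil,\qquad m_r=\lceil1.88^{L_r}\rceil,\qquad w_r=\tfrac1{50}(b/16)^{r-1},$$
where $b=4^R$. Put also
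$$s=2^{R^2},\qquad H=RbL_R,\qquad m=m_R,\qquad\rho=10^{-6}/R,\qquad\delta=1/(100R).$$
We use the space of Section 3 with this $H$. Note that $H=2^{O(R)}$, $m\le2^H$, and $b\le t_r\le N$.

For large $R$, all $1\le r\le R$ and all $t\le2^{L_{r-1}}$,
$$m_rM\theta^{L_r}\le\rho,\qquad b\,t_r\,s\le\delta\,m_r,\qquad8b\,t_{r-1}\le2^{L_{r-1}},\tag{5}$$
$$50s\Big(\frac{1.86^{L_r}\,t}{t_r}\Big)^q+\frac{st^2}N\le\frac1{200}.\tag{6}$$
Indeed, $s,b,M,1/\rho,1/\delta$ are all $2^{O(R^2)}$, while every $L_r$ is at least $R^3$. So (5) follows from $1.87<1.88<1.9<2$. For (6) we use $2(1.86/1.87)^{200}<0.7$ and $N\ge2^{200L_{r-1}}$.

For $0\le j\le Rb$ let $V_j=A_{jL_R}$. For $J\subseteq[m]$, let $V_j^J$ be the subgroup of $A^m$ whose coordinates lie in $V_j$ and are zero outside $J$. It contains $e_i$ for every $i\in J$.

Let $1\le r\le R$, $rb\le j\le Rb$ and $|J|=m_r$. An *$(r,j,J)$-profile* is a profile $h$ on $V_j^J$, with extra symbols $P_i$ for $i\in J$, such that:

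- **(P1)** $h(0)\le s$.
- **(P2)** $h(P_J)\ge(1-(R-r)\delta)|J|$, where $P_J=\{P_i:i\in J\}$.
- **(P3)** $h(P_i\mid z,z')\le0.34$ whenever $i\in J$ and $\|z'-z-e_i\|\le r\rho$.

**Lemma 5.1** *Every $(r,j,J)$-profile satisfies $\mathrm{red}_h(V_{j-1}^J,t_r)\ge w_r$.*

**Proof.** Call a distribution $\nu$ on $V_j^J$ *narrow* if $\|z-z'\|\le\rho$ for all $z,z'$ in its support. For such a $\nu$, the profile $h_\nu$ satisfies (P1) and (P2). By the triangle inequality, it satisfies (P3) with $(r-1)\rho$ in place of $r\rho$.

Start from a uniform $N$-tuple in $V_{j-1}^J$. Apply Theorem 3.2 for $L_r$ steps in each coordinate of $J$, using the same transversal indices in all coordinates. This gives a chain in $V_j^J$. By (5), the entries of its last tuple always define a narrow distribution.

By Theorem 2.2 and (6), it is therefore enough to find a distribution $\mu$ on $V_{j-1}^J$ and an integer $t\le2^{L_{r-1}}$ such that
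$$\mathrm{red}_{h_\nu}(\mu,t)\ge w_r+\tfrac1{200}\quad\text{for every narrow }\nu.\tag{7}$$
We do this by induction on $r$. In both cases below, $\mu$ is chosen before $\nu$.

*The case $r=1$.* By (P2) and subadditivity, some $i\in J$ has $h(P_i)\ge0.99$. Let $\mu$ be uniform on $S=\{0,e_i\}$, and let $t=4$. For narrow $\nu$ we have $h_\nu(P_i\mid S)\le0.34$. Hence
$$\begin{aligned}h_\nu(S,S)&\le h_\nu(P_i)+2h_\nu(S\mid P_i)\\&=2h_\nu(S)+2h_\nu(P_i\mid S)-h_\nu(P_i)\ \le\ 4h(0)-0.31.\end{aligned}$$
Four samples of $\mu$ form the multiset $(S,S)$ with probability $3/8$. In every other case their value is at most $4h(0)$. So $\mathrm{red}_{h_\nu}(\mu,4)\ge\frac38\cdot\frac{0.31}4>0.025$, which is (7).

*The case $r>1$.* The average of $h(P_{J'})$ over the $u$-element subsets $J'\subseteq J$ is concave in $u$. So there is $J'\subseteq J$ of size $m_{r-1}$ with
$$h(P_{J'})\ge(1-(R-r)\delta)|J'|.$$
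Consider the decreasing subgroups $G_u=V_{j-1-u}^{J'}$ for $0\le u\le b$. Let $\mu$ first pick a uniform label $u\in[b]$, and then a uniform element of $G_u$.

Fix a narrow $\nu$. Let $U_1,\dots,U_b$ be independent, where $U_u$ consists of $t_{r-1}$ independent uniform elements of $G_u$. For multisets $S$ over $G_u$ and the symbols of $P_{J'}$, define
$$h^{(u)}(S)=\mathbb E\,h_\nu(S\mid U_1,\dots,U_u).$$
The joint distribution of $U_1,\dots,U_u$ is invariant under translation by $G_u$. Hence $h^{(u)}$ is a profile on $G_u$.

For $u<b$, it is an $(r-1,\,j-1-u,\,J')$-profile. First, $j-1-u\ge(r-1)b$. Next, conditioning preserves the upper bounds (P1) and (P3) of $h_\nu$. Finally, conditioning lowers the value of $P_{J'}$ by at most
$$\mathbb E\,h_\nu(U_1,\dots,U_u)\le b\,t_{r-1}s\le\delta|J'|,$$
which gives (P2).

The induction hypothesis and (1) now give $\mathrm{gain}_{h^{(u)}}(G_{u+1},t_{r-1})\ge w_{r-1}$. By translation invariance, this gain equals $h^{(u)}(0)-h^{(u+1)}(0)$. Summing over $u$, we obtain
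$$h^{(u)}(z)\le h(0)-u\,w_{r-1}\qquad(0\le u\le b,\ z\in G_u).\tag{8}$$

Draw $4bt_{r-1}$ samples of $\mu$. By Chebyshev's inequality, a given label appears fewer than $t_{r-1}$ times with probability at most $1/(2t_{r-1})\le1/(2b)$. So with probability at least $1/2$, every label appears at least $t_{r-1}$ times.

Given such labels, the samples contain a copy of $U_1,\dots,U_b$. By (8), a further sample with label $u$ then has expected conditional value at most $h(0)-uw_{r-1}$. Given any other labels, its conditional value is at most $h(0)$. The mean of $u$ is at least $b/2$, so
$$\mathrm{gain}_{h_\nu}(\mu,4bt_{r-1})\ge b\,w_{r-1}/4.$$
By (1), $\mathrm{red}_{h_\nu}(\mu,8bt_{r-1})\ge bw_{r-1}/8=2w_r$. This proves (7) with $t=8bt_{r-1}$, which is allowed by (5). $\square$

**Proof of Theorem 1.1.** Let $R$ be the largest integer for which $H^{15}\le\log k$. Since $H=2^{O(R)}$, we have $R=\Omega(\log\log k)$.

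Use the strings of Section 4 with $B=\lfloor k/(2.1n_0)\rfloor$. For large $k$, this $B$ meets the conditions of Claim 4.2, and $2.1\ell\le k\le2.2\ell$. In particular $4k/3\le3\ell$ and $K\ge k/300$. The blocks fit, because $m(2D\ell+K)\le2^H\cdot1000k\le k^2\le n$.

Suppose that an $(n,k)$-sketch has size at most $sK$. Choose $a\in A^m$ and the payloads $P$ uniformly and independently of the coins. Let $Y_z=\mathrm{sk}(x(a+z,P))$. Writing $\mathrm{Ent}$ for Shannon entropy, define
$$h(z_1,\dots,z_t,P_I)=\frac1K\,\mathrm{Ent}\big(Y_{z_1},\dots,Y_{z_t},(P_i)_{i\in I}\ \big|\ a,\text{ coins}\big).$$
Entropy is monotone and submodular, and $a$ is uniform. So $h$ is a profile on $A^m=V_{Rb}^{[m]}$.

Property (P1) holds by the assumed size. Property (P2) holds for $r=R$, since $h(P_{[m]})=m$. For (P3), let $\|z'-z-e_i\|\le R\rho=10^{-6}$. By Theorem 4.3, the strings $x(a+z,P)$ and $x(a+z',P)$ are within edit distance $k$, and a correct output of the decoder determines $P_i$ once $a$ is known. Fano's inequality gives
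$$h(P_i\mid z,z')\le\frac1K+\frac13\le0.34.$$

Thus $h$ is an $(R,Rb,[m])$-profile. Lemma 5.1 yields
$$s\ \ge\ h(0)\ \ge\ w_R=\tfrac1{50}\,2^{(2R-4)(R-1)},$$
which is false for large $R$, since $s=2^{R^2}$. Hence every $(n,k)$-sketch has size more than
$$sK\ \ge\ \frac k{300}\,2^{R^2}=k\cdot2^{\Omega((\log\log k)^2)}.\qquad\square$$

## 6 Summary and Open Problems

Restoring $k$ edits from two sketches requires $k\cdot2^{\Omega((\log\log k)^2)}$ bits for $n\ge k^2$, whatever the form of the sketch and the running time. When $n$ is polynomial in $k$ in this range, the best upper bound in [15] is $k\cdot2^{O(\sqrt{\log k\log\log k})}$, so a gap remains. In our proof, each level of recursion multiplies the logarithm of the number of samples by a constant. This limits the depth to $O(\log\log k)$, and a different recursion may give more.

It also remains open whether $\tilde O(k)$ bits suffice to report only the distance. Our argument needs a single answer to reveal $\Omega(k)$ bits shared by the two strings.
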